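# Identifying trained multi-layer perceptrons from their propagated uncertainty: Exact uniqueness results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a multi-layer perceptron (MLP) with ReLU activations, of any depth, is essentially determined by its error bars. Let the input be Gaussian with a fixed covariance, and regard the output variance as a function of the input mean. We prove that any measurable model with the same variance function is obtained from the network by adding a constant and reversing the sign of an additive component which is independent of the rest. No genericity assumption is needed. We also prove that only affine models have constant output variance, and that finitely many variance values suffice within a fixed architecture.

## 1 Introduction

Propagating input uncertainty through a trained regression model attaches an error bar to each prediction. The error bars vary with the operating point, and they are often used to describe the sensitivity of the model. Thompson and McCrory [1] recently gave exact expressions for them in the case of a single-hidden-layer ReLU network with Gaussian input. Here we ask the inverse question: *if the error bars are known but the predictions are not, how much is known about the model?*

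The answer depends on how the uncertainty is propagated. Linearised propagation records only the length of the gradient, and so it cannot distinguish $x$ from $|x|$, or from any other zigzag with slopes $\pm1$. Exact propagation also loses something, since a variance is unaffected by adding a constant or by changing the sign of one of two independent summands.

In this paper we prove that, for ReLU networks, exact propagation loses nothing else. The network may have any depth and any weights, and the competing model may be any measurable function with finite output variances. For a single hidden layer, the remaining ambiguity can be read off from the correlations between the hidden units, and it usually consists of one overall sign and one additive constant. In principle, therefore, releasing exact uncertainties discloses the model even if no prediction is ever released.

This is not a general property of Gaussian variances. We give closed-form examples showing that it fails for quadratic activation functions, for certain functions of one variable, and for uniformly distributed input.

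### 1.1 Paper structure

Section 2 discusses earlier work. Section 3 defines the models, and Section 4 states the results. Section 5 illustrates them and examines their assumptions, and Section 6 concludes. The proofs are in Appendices A to C, and Appendix D treats some further models.

## 2 Related work

The forward problem is well studied. The moments of one rectified Gaussian appear in [2], series for the covariances in [3], and closed forms in [1] and [4]. To our knowledge, the inverse problem for the variance has not been considered. The corresponding problem for the mean is linear, and it is settled by the classical injectivity of Gaussian convolution.

Existing identifiability results for ReLU networks start from other data, such as function values [5, 6, 7], gradients [8], or the joint distribution of a layer [9]. We observe one unsigned number at each operating point, and we allow competitors which are not networks. Our conclusions concern the function computed by the network. Results such as [6, 7] describe when that function determines the weights.

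Two models have equal variances precisely when their sum and difference are uncorrelated. This connects our question with the unlinking problem of Kagan, Linnik and Rao [10], which asks whether independent polynomials of one Gaussian vector depend on orthogonal sets of coordinates. Positive results use convexity [11] or the structure of Wiener chaos [12]. We use neither, and we assume only zero correlation, but we let the input mean vary. Models with constant output variance are known in statistics as variance-stabilising transformations [13]. We are not aware of an earlier proof that, for the Gaussian location family, the exact ones are all affine.

Several of our tools are borrowed. Lemma 4 is the complex-analytic core of Hardy's uncertainty principle [14]. Lemma 2 uses the classical inversion formula for the Weierstrass transform [15], and the rescaling which follows it is in the spirit of Wiman–Valiron theory [16]. The passage to finitely many evaluations adapts a dimension count of Sontag [17] to Lipschitz dependence on the parameters; see also [18].

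## 3 Neural network architectures and variance profiles

Fix a positive definite matrix $\Lambda\in\mathbb R^{m\times m}$, and let the input be $V\sim\mathcal N(\lambda,\Lambda)$. We call a measurable function $g:\mathbb R^m\to\mathbb R$ *admissible* if $\mathbb E\,g(V)^2<\infty$ for every $\lambda$. Its *variance profile* is
$$S_g(\lambda):=\operatorname{Var}g(V),\qquad \lambda\in\mathbb R^m .$$

A continuous function $f$ is *piecewise affine* if some finite family of hyperplanes cuts $\mathbb R^m$ into open cells on each of which $f$ is affine. Every ReLU MLP computes such a function, whatever its depth, and this remains true with leaky ReLUs, max-pooling and skip connections.

Two cells are *adjacent* if they share an $(m-1)$-dimensional face. By continuity, the gradients of $f$ on adjacent cells differ by a multiple of the normal to that face. If they are unequal, we call the normal a *kink normal*. The *kink graph* has the kink normals, up to scaling, as its vertices, and it joins $a$ to $a'$ when $a^T\Lambda a'\ne0$.

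The single-hidden-layer MLP of [1] is
$$f(x)=\sum_{i=1}^p\beta_i\,(a_i^Tx+c_i)_++d. \tag{1}$$
We call it *reduced* if every $a_i$ and $\beta_i$ is nonzero and the hyperplanes $a_i^Tx+c_i=0$ are distinct. Its kink normals are then the $a_i$. As in [1], we write $\rho_{ij}$ for the correlation between $a_i^TV$ and $a_j^TV$, so that $\rho_{ij}\neq0$ exactly when $a_i^T\Lambda a_j\ne0$.

## 4 Uniqueness results

We begin with the case of an affine network, whose profile is constant.

**Theorem 1.** *Let $g$ be admissible, and suppose that $S_g$ is constant on a set of positive Lebesgue measure. Then $g$ agrees almost everywhere with an affine function.*

This is proved in Appendix A. Our main result extends it to all ReLU networks.

**Theorem 2.** *Let $f$ be continuous and piecewise affine, and let $g$ be admissible. The following are equivalent.*

*(i) $S_f=S_g$ on a set of positive Lebesgue measure.*

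*(ii) There are matrices $B_1,B_2\in\mathbb R^{m\times m}$ with $B_1^T\Lambda B_2=0$, continuous piecewise affine functions $f_1,f_2$, and a constant $d'$ such that, for almost every $x$,*
$$f(x)=f_1(B_1^Tx)+f_2(B_2^Tx),\qquad g(x)=f_1(B_1^Tx)-f_2(B_2^Tx)+d'. \tag{2}$$

The condition $B_1^T\Lambda B_2=0$ says that $B_1^TV$ and $B_2^TV$ are independent. Either matrix may be zero, which gives $g=\pm f+\text{constant}$. Note that the piecewise affine structure of $g$ is part of the conclusion.

**Corollary 1.** *Let $g$ be admissible.*

*(a) Let $f$ be continuous and piecewise affine. Suppose that its kink normals span $\mathbb R^m$ and its kink graph is connected. Then $S_g=S_f$ if and only if one of $g-f$ and $g+f$ is constant almost everywhere.*

*(b) Let $f$ be a reduced network (1). Then $S_g=S_f$ if and only if, almost everywhere,*
$$g(x)=\sum_{i=1}^p\varepsilon_i\beta_i\,(a_i^Tx+c_i)_++d',$$
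*where $d'$ is a constant and the signs $\varepsilon_i\in\{-1,1\}$ satisfy $\varepsilon_i=\varepsilon_j$ whenever $\rho_{ij}\ne0$.*

For a given non-affine $f$, the kink graph is complete unless $\Lambda$ lies in a finite union of hyperplanes. Connectedness is therefore the typical case.

Theorem 2 and Corollary 1 are proved in Appendix B. The idea is to continue the output moments to complex input means. At unit variance, the mean of one ReLU is $\phi(\mu)+\mu\Phi(\mu)$, where $\phi$ and $\Phi$ are the standard normal pdf and cdf. At $\mu=it$ this has size $t^{-2}e^{t^2/2}$, which is nearly the fastest growth that any Gaussian expectation can have. If $S_f=S_g$, then the product of the means of $f+g$ and $f-g$ is itself a Gaussian expectation. Only one of the two factors can therefore grow at this rate, and the other turns out to be constant in the direction of the kink normal. Theorem 1 deals with the directions in which there are no kinks.

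Within a fixed architecture, finitely many error bars are enough. Here each input may have its own covariance.

**Theorem 3.** *Let $\{f_\theta:\theta\in\mathbb R^N\}$ be the ReLU MLPs of a fixed architecture with $N$ weights and biases. Fix positive definite matrices $\Lambda_1,\dots,\Lambda_K$, where $K=2N+1$. For almost every choice of means $(\lambda_1,\dots,\lambda_K)$, the following holds for all $\theta$ and $\theta'$. If $f_\theta$ and $f_{\theta'}$ have the same output variance for each of the inputs $\mathcal N(\lambda_j,\Lambda_j)$, then they are related as in (2), with $\Lambda=\Lambda_j$ for some $j$.*

*If $\theta$ is fixed before the means are chosen, then $K=N+1$ suffices.*

This is proved in Appendix C. By contrast, finitely many noiseless predictions cannot separate all ReLU networks, because a three-unit hat function can be placed between the evaluation points (see [19, Appendix B.3]).

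## 5 Illustration and limits of the results

The battery model in [1] has two inputs and twelve hidden units, so $N=49$. Fix $\Lambda$, and suppose that such a network is reduced and has two units with $0<|\rho_{ij}|<1$. No nonzero vector in the plane is $\Lambda$-orthogonal to both $a_i$ and $a_j$, so Corollary 1(a) applies. By Theorem 3, the exact variances at almost any 50 input means determine its predictions within this architecture, up to sign and an additive constant.

The following examples show the role of the assumptions. We take $\Lambda=I$ unless stated otherwise.

**The activation function.** The functions $f=x_1^2-x_2^2$ and $g=2x_1x_2$ are single-hidden-layer networks with quadratic activation. Both have profile $4|\lambda|^2+4$. However, $f+g$ and $f-g$ are nondegenerate quadratic forms, so no decomposition (2) exists, even with arbitrary $f_1,f_2$.

**Kinks alone.** Let $m=1$, and let $w$ be a triangle wave of period 1. Then
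$$\operatorname{Cov}\big(e^V,w(V)\big)=e^{\lambda+1/2}\,\mathbb E\,[w(V+1)-w(V)]=0 .$$
Thus $e^x+w(x)$ and $e^x-w(x)$ have the same profile, although neither their sum nor their difference is constant. So the presence of kinks does not by itself give uniqueness.

**The input distribution.** If $V$ is uniform on $[\lambda,\lambda+1]$, every bounded function of period 1 has constant output variance. If $V$ is Gaussian with the singular covariance $\operatorname{diag}(1,0)$, so does $x_1+|x_2|$. Theorem 1 fails in both cases.

**Exactness.** The function $\sqrt2\cos\omega x$ has profile
$$(1-e^{-\omega^2})(1-e^{-\omega^2}\cos2\omega\lambda),$$
which is everywhere within $2e^{-\omega^2}$ of the profile of $f(x)=x$. A nearly constant profile therefore does not force a nearly affine model.

## 6 Conclusions

We have determined all models which propagate Gaussian input uncertainty to the same variances as a given ReLU network. The only freedom consists of an additive constant and the signs of independent components.

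Our results concern exact data. The last example in Section 5 shows that a stability estimate would need some control on the competing model, and we have not given an efficient reconstruction algorithm. We also do not know whether (2), with measurable $f_1$ and $f_2$, follows from equality of profiles for every Lipschitz $f$. This would cover smooth activations such as tanh and GELU, to which our argument does not apply.

## Appendix A. Proof of Theorem 1

Replacing each model $g(x)$ by $g(\Lambda^{1/2}x)$ reduces Theorems 1 and 2 and Corollary 1 to the case $\Lambda=I$. We assume this in Appendices A and B.

Let $Z\sim\mathcal N(0,I)$. On $\mathbb C^m$, the dot product is bilinear and $|\cdot|$ is the Hermitian norm. If $w:\mathbb R^m\to\mathbb C$ satisfies $\mathbb E|w(x+Z)|<\infty$ for every real $x$, define
$$Tw(\zeta):=(2\pi)^{-m/2}\int_{\mathbb R^m}w(z)\,e^{-(z-\zeta)\cdot(z-\zeta)/2}\,dz,\qquad\zeta\in\mathbb C^m .$$
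For admissible $g$ we have $S_g=T(g^2)-(Tg)^2$. We first collect some standard facts.

**Lemma 1.** *(a) $Tw$ is entire, and for $x,y\in\mathbb R^m$,*
$$Tw(x+iy)=e^{|y|^2/2}\,\mathbb E\big[w(x+Z)e^{iy\cdot Z}\big],\qquad |Tw(x+iy)|\le e^{|y|^2/2}\,T|w|(x). \tag{3}$$

*(b) If $Tw=0$ on $\mathbb R^m$, then $w=0$ almost everywhere.*

*(c) If $g$ is admissible, then $|\nabla Tg|^2\le S_g$ on $\mathbb R^m$.*

*(d) If $Tw$ is constant along a subspace $E\subseteq\mathbb R^m$, then $w$ agrees almost everywhere with a function of the orthogonal projection onto $E^\perp$.*

*Proof.* Part (a) follows by dominated convergence and by expanding the exponent. In (b), $Tw$ vanishes on $\mathbb C^m$, so the Fourier transform of $w(z)e^{-|z|^2/2}$ vanishes by (3). For (c), apply the Cauchy–Schwarz inequality to $\partial_nTg(x)=\operatorname{Cov}(g(x+Z),n\cdot Z)$, where $n$ is a unit vector.

For (d), let $P$ be the orthogonal projection onto $E^\perp$ and put $\tilde w(x):=\mathbb E\,w(Px+(I-P)Z)$. Then $T\tilde w(x)=Tw(Px)=Tw(x)$, and (b) applies. $\square$

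In particular, profiles are entire. Two profiles which agree on a real set of positive measure therefore agree on $\mathbb C^m$.

We next show that a constant profile forces regularity. We need this for complex-valued functions.

**Lemma 2.** *Let $q:\mathbb R^m\to\mathbb C$ be measurable and let $B\ge0$. Suppose that $T(|q|^2)(x)\le B^2(1+|x|)^2$ for real $x$, and that $T(q^2)-(Tq)^2$ is constant on $\mathbb R^m$. Then $q$ agrees almost everywhere with an entire function $\tilde q$ satisfying*
$$|\tilde q(x+iy)|\le 2^{(m+1)/2}B\,(1+|x|)\,e^{|y|^2/2}. \tag{4}$$

*Proof.* The constant equals $\mathbb E\,(q(Z)-\mathbb Eq(Z))^2$, so its modulus is at most $B^2$. The function $T(q^2)-(Tq)^2$ takes the same value throughout $\mathbb C^m$. Applying (3) to $q^2$ and taking a square root gives
$$|Tq(x+iy)|\le\sqrt2\,B\,(1+|x|)\,e^{|y|^2/4}. \tag{5}$$
Define $\tilde q(\zeta):=\mathbb E\,Tq(\zeta+iZ)$. By (5), this expectation is locally uniformly dominated, so $\tilde q$ is entire. The identity $\mathbb E\,e^{|y+Z|^2/4}=2^{m/2}e^{|y|^2/2}$ gives (4).

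Let $Z'$ be an independent copy of $Z$. For real $x$ we have $T\tilde q(x)=\mathbb E\,Tq(x+Z'+iZ)$, with absolute convergence by (5). The distribution of $Z'+iZ$ is invariant under multiplication by $e^{i\vartheta}$. Averaging over $\vartheta$ and using the mean value property gives $T\tilde q(x)=Tq(x)$. Lemma 1(b) completes the proof. $\square$

**Proof of Theorem 1.** We have $S_g\equiv\nu$ for some $\nu\geq0$.

*Step 1: $g$ is entire.* By Lemma 1(c), $Tg$ is $\sqrt\nu$-Lipschitz on $\mathbb R^m$. For real $x_0$, the function $q:=g(x_0+\cdot)-Tg(x_0)$ therefore satisfies
$$T(q^2)(x)=\nu+\big(Tg(x_0+x)-Tg(x_0)\big)^2\le\nu(1+|x|^2).$$
Lemma 2 applies with $B=\sqrt\nu$, so after a change on a null set we may regard $g$ as entire. Since (4) is uniform in $x_0$, Cauchy's estimates show that
$$M(r):=\sup\{|\nabla g(x+iy)|:x\in\mathbb R^m,\ |y|\le r\}$$
is finite for every $r\geq0$.

For real $z$ we have $|g(\zeta+z)|\le|g(\zeta)|+M(|\operatorname{Im}\zeta|)\,|z|$. Hence the left-hand side of
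$$\mathbb E\big[g(\zeta+Z)^2\big]-\big(\mathbb E\,g(\zeta+Z)\big)^2=\nu \tag{6}$$
is entire, and (6) holds for all $\zeta\in\mathbb C^m$.

*Step 2: $M$ grows at most exponentially.* Let $|\operatorname{Im}\zeta_0|\le r$, and put $q(z):=g(\zeta_0+z)-g(\zeta_0)$. Then $|q(z)|\le M(r)|z|$ on $\mathbb R^m$, and $T(q^2)-(Tq)^2=\nu$ by (6). Lemma 2 applies with $B=\sqrt m\,M(r)$, and $\tilde q=q$ because $q$ is already entire.

By (4) and Cauchy's estimates, $|\nabla g(\zeta_0+\zeta)|\le C_mM(r)$ for $|\zeta|\le1$, where $C_m$ depends only on $m$. Thus
$$M(r+1)\le C_mM(r)\qquad(r\ge0). \tag{7}$$

*Step 3: the growth rate.* Suppose that $g$ is not affine. Then $M(0)>0$, and $M$ is unbounded by Liouville's theorem.

Apply Hadamard's three-lines theorem to the functions $z\mapsto e\cdot\nabla g(x+zn)$, where $x\in\mathbb R^m$, and $n\in\mathbb R^m$ and $e\in\mathbb C^m$ are unit vectors. It shows that
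$$r\mapsto\log\sup_{x,\ |n|=1}|\nabla g(x+irn)|$$
is convex on $\mathbb R$. This function is also even, so it is nondecreasing for $r\ge0$, and there it equals $\log M(r)$.

The slopes of $\log M$ therefore increase to a limit $\tau$. This limit is positive because $M$ is unbounded, and finite by (7). It follows that
$$\frac{M(r+s)}{M(r)}\le e^{\tau|s|}\quad(r,\ r+s\geq0),\qquad \lim_{r\to\infty}\frac{M(r+s)}{M(r)}=e^{\tau s}, \tag{8}$$
where the convergence is locally uniform in $s\in\mathbb R$.

*Step 4: rescaling.* For $j=1,2,\dots$, choose $x_j\in\mathbb R^m$ and a real unit vector $n_j$ such that $\zeta_j:=x_j+ijn_j$ satisfies $|\nabla g(\zeta_j)|\ge M(j)/2$. Pass to a subsequence along which $n_j\to n$, and define
$$k_j(\zeta):=\frac{g(\zeta_j+\zeta)-g(\zeta_j)}{M(j)}.$$
Then $k_j(0)=0$ and
$$|\nabla k_j(x+iy)|\le\frac{M(|jn_j+y|)}{M(j)}.$$
By (8), this bound is at most $e^{\tau|y|}$. Since $|jn_j+y|-j\to n\cdot y$, it converges to $e^{\tau n\cdot y}$.

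By Montel's theorem, a further subsequence converges locally uniformly to an entire function $k$ with
$$k(0)=0,\qquad\nabla k(0)\ne0,\qquad|\nabla k(\zeta)|\le|e^{-i\tau n\cdot\zeta}|.$$
Liouville's theorem gives $\nabla k(\zeta)=b\,e^{-i\tau n\cdot\zeta}$ for some nonzero $b\in\mathbb C^m$. Symmetry of the second derivatives makes $b$ a multiple of $n$. Hence $k(\zeta)=\alpha(e^{-i\tau n\cdot\zeta}-1)$ with $\alpha\ne0$.

Finally, (6) gives
$$\mathbb E\,k_j(Z)^2-\big(\mathbb E\,k_j(Z)\big)^2=\nu/M(j)^2\to0 .$$
Since $|k_j(z)|\le|z|$ on $\mathbb R^m$, dominated convergence yields
$$0=\mathbb E\,k(Z)^2-\big(\mathbb E\,k(Z)\big)^2=\alpha^2\big(e^{-2\tau^2}-e^{-\tau^2}\big).$$
This is impossible, because $\alpha\neq0$ and $\tau>0$. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

Let $f$ be admissible. We call a unit vector $n\in\mathbb R^m$ *rough* for $f$ if there are $\kappa>0$ and a nonempty open set $O\subseteq\mathbb R^m$ such that, for each $x\in O$,
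$$\liminf_{t\to\infty}\ t^\kappa e^{-t^2/2}\,|Tf(x+itn)|>0 \tag{9}$$
and
$$\limsup_{t\to\infty}\ t^\kappa e^{-t^2/2}\,|T(fw)(x+itn)|<\infty \tag{10}$$
for every admissible $w$ which is affine on each line parallel to $n$.

**Lemma 3.** *Every unit kink normal of a continuous piecewise affine function $f$ is rough for $f$, with $\kappa=2$.*

*Proof.* Rotate so that $n$ is the first coordinate vector, and write $z=(s,z')$ and $x=(x_1,x')$. Let $\phi_{x'}$ be the pdf of $\mathcal N(x',I)$ on $\mathbb R^{m-1}$. When $m=1$, the integrals over $z'$ are omitted. By (3),
$$e^{-t^2/2}|T(fw)(x+itn)|=\left|\iint f(s,z')w(s,z')\,\phi(s-x_1)\,e^{its}\,\phi_{x'}(z')\,ds\,dz'\right|. \tag{11}$$

Among the hyperplanes defining the cells of $f$, those not parallel to $n$ are graphs $s=b_k(z')$ of affine functions. Number them so that the constant ones are $b_1>\dots>b_J$, and the others have $k>J$.

For almost every $z'$, the line $\mathbb R\times\{z'\}$ meets only these hyperplanes, and it meets them at distinct points. Let $\Delta_k(z')$ be the jump in $\partial_sf(s,z')$ at $s=b_k(z')$. Each $\Delta_k$ is bounded and measurable. For a Schwartz function $\chi$, two integrations by parts give
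$$-t^2\!\int f\chi\,e^{its}\,ds=\sum_k\Delta_k(z')\,\chi(b_k(z'))\,e^{itb_k(z')}+\int\big(2\chi'\,\partial_sf+\chi''f\big)e^{its}\,ds. \tag{12}$$
Since $f$ is Lipschitz, the right-hand side is bounded by $C_\chi(1+|z'|)$, uniformly in $t$.

Let $w=w_0(z')+s\,w_1(z')$ be admissible. Since
$$\mathbb E\,w(x+Z)^2=\int\big[(w_0+x_1w_1)^2+w_1^2\big]\phi_{x'}\,dz',$$
both $w_0$ and $w_1$ are square integrable against $\phi_{x'}$. Using (12) in (11), with $\chi(s)=\phi(s-x_1)$ and with $\chi(s)=s\,\phi(s-x_1)$, proves (10) for every $x$.

Now take $w=1$ and $\chi(s)=\phi(s-x_1)$, and integrate (12) against $\phi_{x'}$. The last term tends to zero by the Riemann–Lebesgue lemma. So does each term with $k>J$, because its phase $b_k$ is a nonconstant affine function of $z'$. Writing $D_k(x'):=\int\Delta_k\phi_{x'}\,dz'$, we obtain
$$t^2e^{-t^2/2}|Tf(x+itn)|=\Big|\sum_{k\le J}D_k(x')\,\phi(b_k-x_1)\,e^{itb_k}\Big|+o(1). \tag{13}$$

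As $n$ is a kink normal, there is a least $k\le J$ for which $\Delta_k$ is not zero almost everywhere. By Lemma 1(b), $D_k$ is not identically zero. For $k<l\le J$, the ratio $\phi(b_l-x_1)/\phi(b_k-x_1)$ tends to zero as $x_1\to\infty$. The open set
$$O:=\Big\{x:\ |D_k(x')|\,\phi(b_k-x_1)>\sum_{k<l\le J}|D_l(x')|\,\phi(b_l-x_1)\Big\}$$
is therefore nonempty, and (13) gives (9) on $O$. $\square$

The next lemma is essentially due to Hardy [14]. We include the short proof.

**Lemma 4.** *Let $\Psi$ be entire on $\mathbb C$ and real on $\mathbb R$, with $|\Psi(s+it)|\le C(1+|s|)e^{t^2/2}$ for all real $s,t$. If $\Psi(it)$ grows at most polynomially as $t\to+\infty$, then $\Psi$ is affine.*

*Proof.* For a sufficiently large integer $k\geq1$ and some $C'$, the function $\Xi(z):=\Psi(z)/(1+z)^k$ is bounded by $C'e^{t^2/2}$ in the first quadrant, and by $C'$ on the positive imaginary axis.

Let $\epsilon>0$. Since $|e^{i\epsilon z^2}|=e^{-2\epsilon st}$, we have $|\Xi(z)e^{i\epsilon z^2}|\le C'$ on the sector $0\le t\le4\epsilon s$. The rest of the quadrant is a sector of opening less than $\pi/2$. There the function has order at most 2, and it is bounded by $C'$ on both edges. The Phragmén–Lindelöf principle gives the same bound inside.

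Letting $\epsilon\to0$ shows that $\Psi$ grows at most polynomially in the first quadrant. The other quadrants follow by using $\Psi(\bar z)=\overline{\Psi(z)}$ and by considering $\Psi(-z)$. Thus $\Psi$ is a polynomial, and its growth on $\mathbb R$ makes it affine. $\square$

We now show that the rough directions divide into two orthogonal classes.

**Lemma 5.** *Let $f$ and $g$ be admissible, with $S_f=S_g$ bounded on $\mathbb R^m$. Put $u:=f+g$ and $v:=f-g$, and let $n$ be rough for $f$.*

*(a) Either $\partial_nTv\equiv0$ or $\partial_nTu\equiv0$.*

*(b) If $\partial_nTv\equiv0$, and $n'$ is a real unit vector with $\partial_{n'}Tu\equiv0$, then $n\cdot n'=0$.*

*Proof.* Equality of the profiles can be written as
$$Tu\;Tv=T(uv)\quad\text{on }\mathbb C^m. \tag{14}$$
By Lemma 1(c), $Tf$ and $Tg$ are Lipschitz on $\mathbb R^m$. We have $T|g|\le(S_g+(Tg)^2)^{1/2}$, and likewise for $f$. Hence $T|u|$ and $T|v|$ grow at most linearly on $\mathbb R^m$.

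(a) Fix $x\in O$, and put $P(z):=Tu(x+zn)$ and $Q(z):=Tv(x+zn)$. By (3), both satisfy the first bound in Lemma 4. By (14), (3) and (9), there are $c,C>0$ such that, for large $t$,
$$|P(it)Q(it)|\le Ce^{t^2/2},\qquad|P(it)+Q(it)|\ge2c\,t^{-\kappa}e^{t^2/2}.$$
The larger of $|P(it)|$ and $|Q(it)|$ is therefore at least $c\,t^{-\kappa}e^{t^2/2}$, and the smaller is at most $(C/c)\,t^\kappa$. In particular they are unequal for large $t$. By continuity, the same function is the smaller one for all large $t$, and by Lemma 4 that function is affine.

It follows that $(\partial_n^2Tu)(\partial_n^2Tv)=0$ on $O$. Both factors are entire, so one of them vanishes identically. Replacing $g$ by $-g$ exchanges $u$ and $v$, so we may assume that $\partial_n^2Tv\equiv0$.

In the coordinates of Lemma 3, define
$$v_k(z'):=\int s^k\,v(s,z')\,\phi(s)\,ds\quad(k=0,1),\qquad\tilde v(s,z'):=v_0(z')+s\,v_1(z').$$
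These integrals exist for almost every $z'$, and we set them to zero elsewhere. The function $\tilde v$ is admissible by the Cauchy–Schwarz inequality, and
$$T\tilde v(x_1,x')=Tv(0,x')+x_1\,\partial_nTv(0,x')=Tv(x_1,x').$$
So $v=\tilde v$ almost everywhere, and (10) applies with $w=v$.

Substituting $u=2f-v$ into (14) gives
$$2\,Tf\;Tv=2\,T(fv)-S_v .$$
Evaluate this at $x+itn$ with $x\in O$. Because $v$ is affine in $s$, the term $S_v(x+itn)$ is a polynomial in $t$. By (9) and (10),
$$Tv(x+itn)=Tv(x)+it\,\partial_nTv(x)$$
remains bounded as $t\to\infty$. Hence $\partial_nTv$ vanishes on $O$, and so everywhere.

(b) Let $x\in O$. Since $Tu$ is constant along complex multiples of $n'$, (3) gives
$$|Tu(x+itn)|=\big|Tu\big(x+it(n-(n\cdot n')n')\big)\big|\le T|u|(x)\,e^{(1-(n\cdot n')^2)t^2/2}.$$
On the other hand, $Tu(x+itn)=2\,Tf(x+itn)-Tv(x)$. By (9), these statements are compatible only if $n\cdot n'=0$. $\square$

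**Proof of Theorem 2.** If (ii) holds, the two summands in (2) are independent for every input mean, so $S_f=S_g$ everywhere.

Suppose that (i) holds. Then $S_f=S_g$ everywhere, and this profile is bounded on $\mathbb R^m$ because $f$ is Lipschitz. Define $u$ and $v$ as in Lemma 5. Let $E_+$ be the span of the unit kink normals with $\partial_nTv\equiv0$, and let $E_-$ be the span of those with $\partial_nTu\equiv0$. By Lemmas 3 and 5, every kink normal lies in one of these spaces, and $E_+\perp E_-$. Let $E_0:=(E_++E_-)^\perp$, and decompose $x=x_++x_-+x_0$ accordingly.

For $e\in E_0$, the derivative $\partial_ef$ takes the same value on adjacent cells, and hence on all cells. So $f(x)=f(x_++x_-)+\ell\cdot x_0$ for some $\ell\in E_0$.

For $e_\pm\in E_\pm$, the identity $2Tf=Tu+Tv$ gives $\partial_{e_+}\partial_{e_-}Tf=0$. By Lemma 1(b) and continuity,
$$f(x+e_++e_-)-f(x+e_+)-f(x+e_-)+f(x)=0\quad\text{for all }x.$$
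Taking $x=0$ in this identity, we obtain
$$f(x)=f_+(x)+f_-(x)+\ell\cdot x,\qquad f_+(x):=f(x_+),\quad f_-(x):=f(x_-)-f(0). \tag{15}$$

Now put $h:=g-f_++f_-$. For $e\in E_+$ we have $\partial_eTg=\partial_eTf=\partial_eTf_+$. For $e\in E_-$ we have $\partial_eTg=-\partial_eTf=-\partial_eTf_-$. Thus $Th$ is constant along $E_++E_-$, and by Lemma 1(d), $h$ is almost everywhere a function of $x_0$.

The projections of $V$ onto $E_+$, $E_-$ and $E_0$ are independent, so
$$S_f=S_{f_+}+S_{f_-}+|\ell|^2,\qquad S_g=S_{f_+}+S_{f_-}+S_h .$$
Therefore $S_h\equiv|\ell|^2$. By Theorem 1, $h$ is affine almost everywhere. It follows that, almost everywhere,
$$g(x)=f_+(x)-f_-(x)+\ell'\cdot x+d',\qquad\text{with }\ell'\in E_0\text{ and }|\ell'|=|\ell|. \tag{16}$$

The vectors $\ell_\pm:=(\ell\pm\ell')/2$ lie in $E_0$ and are orthogonal. Let $B_1$ and $B_2$ be the orthogonal projections onto $E_++\mathbb R\ell_+$ and $E_-+\mathbb R\ell_-$ respectively. Then $B_1^TB_2=0$, and (2) holds with $f_1(x):=f_+(x)+\ell_+\cdot x$ and $f_2(x):=f_-(x)+\ell_-\cdot x$. $\square$

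**Proof of Corollary 1.** In both parts, sufficiency follows from independence, as above. For necessity we use the notation of the preceding proof. No edge of the kink graph joins a normal in $E_+$ to a normal in $E_-$.

In (a), it follows that $E_+=\mathbb R^m$ or $E_-=\mathbb R^m$. Hence $v$ or $u$ is constant almost everywhere.

In (b), set $\varepsilon_i=\pm1$ according as $a_i\in E_\pm$. Then $\rho_{ij}=0$ whenever $\varepsilon_i\ne\varepsilon_j$. Every $a_i$ is orthogonal to $E_0$, so $\ell=0$ and hence $\ell'=0$. Up to constants, $f_\pm$ is the sum of the terms of (1) with $\varepsilon_i=\pm1$. The required formula is now (16). $\square$

## Appendix C. Proof of Theorem 3

Let $\eta:=(\theta,\theta')$ in the first case and $\eta:=\theta'$ in the second, so that $\eta\in\mathbb R^{K-1}$ in both. Let $D_j(\eta,\lambda)$ be the difference between the output variances of $f_\theta$ and $f_{\theta'}$ for the input $\mathcal N(\lambda,\Lambda_j)$. It is analytic in $\lambda$.

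For parameters in a bounded set, induction over the layers gives
$$|f_\theta(x)|\le C(1+|x|),\qquad|f_\theta(x)-f_{\theta'}(x)|\le C(1+|x|)\,|\theta-\theta'|.$$
Derivatives in $\lambda$ fall on the Gaussian pdf, so each derivative $\partial_\lambda^\alpha D_j$ is locally Lipschitz in $(\eta,\lambda)$.

Define
$$\mathcal Z_j:=\{(\eta,\lambda):D_j(\eta,\lambda)=0,\ D_j(\eta,\cdot)\not\equiv0\}.$$
Call a tuple $(\lambda_1,\dots,\lambda_K)$ *bad* if some $\eta$ satisfies $(\eta,\lambda_j)\in\mathcal Z_j$ for every $j$. For a tuple which is not bad, equality of all $K$ variances forces $D_j(\eta,\cdot)\equiv0$ for some $j$, and Theorem 2 applies. It remains to show that the bad tuples form a null set.

At each point of $\mathcal Z_j$, analyticity provides a multi-index $\alpha$ and a coordinate $k$ such that $F:=\partial^\alpha_\lambda D_j$ vanishes at the point while $\partial_kF$ does not. Choose a compact box with rational corners which contains the point and on which $\partial_kF$ has no zero. By the mean value theorem, on the zero set of $F$ in this box, the $k$th coordinate of $\lambda$ is a Lipschitz function of $\eta$ and the other $m-1$ coordinates. Thus $\mathcal Z_j$ is covered by countably many such Lipschitz graphs.

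Choose one graph for each $j$. The corresponding bad tuples lie in a Lipschitz image of a subset of a Euclidean space of dimension
$$(K-1)+K(m-1)=Km-1 .$$
Such an image is null in $\mathbb R^{Km}$, and there are only countably many choices. $\square$

## Appendix D. Extension to other models

Lemma 5 does not require piecewise linearity, and it covers two further classes of model.

The first consists of functions which are constant on the cells of a finite family of hyperplanes, such as Heaviside networks and tree ensembles. Their *normals* are the normals of faces across which the value changes.

The second consists of functions $\psi\circ f_0$, where $f_0$ is continuous and piecewise affine, $\psi\in C^2(\mathbb R)$, the derivatives $\psi'$ and $\psi''$ are bounded, and $\psi'$ has no zero. An example is a ReLU classifier with a logistic output. Their *normals* are the kink normals of $f_0$.

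**Theorem 4.** *Let $f$ belong to either class, and suppose that its normals span $\mathbb R^m$. Then Theorem 2 holds for $f$, with $f_1$ and $f_2$ required only to be measurable.*

*Proof.* We may again take $\Lambda=I$. In both classes $S_f$ is bounded, since $f$ is bounded or Lipschitz. We check that each unit normal is rough.

For the first class, let $\Delta_k(z')$ be the jump in $f$ itself. A single integration by parts replaces (12) by
$$-it\int f\chi\,e^{its}\,ds=\sum_k\Delta_k(z')\,\chi(b_k(z'))\,e^{itb_k(z')}+\int f\chi'\,e^{its}\,ds .$$
The rest of the proof of Lemma 3 applies with $\kappa=1$.

For the second class, each jump in the slope of $f_0$ is multiplied by the bounded nonzero factor $\psi'(f_0)$. The last integrand in (12) acquires the extra term $\psi''(f_0)(\partial_sf_0)^2\chi$, which is bounded by a multiple of $|\chi|$. The proof of Lemma 3 then applies with $\kappa=2$.

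By Lemma 5 and the spanning assumption, $\mathbb R^m$ is an orthogonal sum $E_+\oplus E_-$, with $T(f-g)$ constant along $E_+$ and $T(f+g)$ constant along $E_-$. By Lemma 1(d), $(f+g)/2$ is almost everywhere a function of $x_+$, and $(f-g)/2$ is almost everywhere a function of $x_-$. This is (2). The converse follows from independence. $\square$
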